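\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\bQ}{\bm{Q}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\begin{document}

\title{Convergence of the Proximal Recursion for the\\ Wonham Filter via Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halder and Georgiou identified the Wonham filter as the small step-size limit of an entropic proximal recursion on the probability simplex. We give a short proof of their theorem. Up to normalization, a step of the recursion is multiplication by a nonnegative matrix. It\^{o}'s formula for the logarithm shows that a filter with positive initial distribution takes the same step, up to a factor $e^{o(\lambda)}$ in each entry, where $\lambda$ is the step-size. Nonnegative matrices preserve inequalities, so these errors are never amplified. Other initial distributions follow by linearity. The convergence is almost sure and uniform on bounded time intervals, for every rate matrix and for time-varying noise intensity.
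\end{abstract}

\section{Introduction}
Let $X(t)$ be a continuous time Markov chain on $\{a_1,\ldots,a_m\}$ with rate matrix $\bQ$, so that $Q_{ij}\geq0$ for $i\neq j$ and every row of $\bQ$ sums to zero. Its initial distribution is a row vector $\bpi_0$ in the probability simplex $\Delta^{m-1}$. The chain is observed through
\begin{equation}\label{obs}
\dd Z(t)=h(X(t))\,\dd t+\sigma_V(t)\,\dd V(t),
\end{equation}
where $V$ is a standard Wiener process independent of $X$, and the deterministic function $\sigma_V$ is $C^1$ and bounded away from zero. Put
\[
h_i:=h(a_i),\quad \bH:=\diag(h_1,\ldots,h_m),\quad w:=\sigma_V^{-2}.
\]
The conditional law $\bpi^+(t)$ of $X(t)$, given the observations up to time $t$, is a continuous process in $\Delta^{m-1}$. It solves Wonham's equation \cite{wonham}
\begin{equation}\label{wonham}
\dd\bpi^+=\bpi^+\bQ\,\dd t+w\,\bpi^+(\bH-\hh\bI)(\dd Z-\hh\,\dd t),
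\end{equation}
with $\bpi^+(0)=\bpi_0$ and $\hh(t):=\sum_i h_i\pi_i^+(t)$.

The main theorem of Halder and Georgiou \cite[Theorem 2]{hg} states that $\bpi^+$ is the limit of a recursion that alternates a prior update with a Kullback--Leibler proximal step. It follows the variational description of filtering without prior dynamics in \cite{laugesen}. The derivation in \cite{hg} expands a single step, applies rules such as $(\dd V)^2=\dd t$ to finite increments, and arrives at the Euler--Maruyama scheme for \eqref{wonham}. It does not estimate the accumulation of the discarded terms or specify a mode of convergence. Our aim is a short and complete proof, with almost sure convergence uniformly on bounded intervals.

The closest rigorous argument that we know goes back to Clark \cite{clark}; see also \cite{jkl,malcolm}. For constant $\sigma_V$ and the Euler prior update, the recursion is the normalized form of his robust discretization, so the novelty here lies in the proof. On that route, one relates \eqref{wonham} to the Zakai equation, transforms the latter into an ordinary differential equation with random coefficients, and bounds the error of Euler's method by Gronwall's inequality. One then undoes the transformation and bounds the normalizing constant from below. We instead substitute the solution of the stochastic equation directly into the recursion. One logarithmic identity gives the error of a step, and an induction on inequalities gives the total error. The two changes of equation and the Gronwall estimate are not needed, and the normalizing constant tends to one by construction.

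The ingredients have precedents. The logarithm of the Wonham filter is used for discretization in \cite{yin}, and for robustness estimates in \cite{cvh,cf}. In particular, the lower bound on its drift that we use appears in \cite[proof of Lemma 3.6]{cvh}. That nonnegative matrices do not amplify relative errors is the elementary part of the Hilbert metric method in filtering \cite{az,lo}; we need no strict contraction, and hence no mixing assumption. Deducing convergence from monotonicity and consistency is also a familiar principle in numerical analysis \cite{bs}.

Section \ref{SecIdea} writes the recursion as a matrix product and explains the argument. Section \ref{SecPosterior} states the convergence theorems, Section \ref{SecPrior} discusses the prior updates that they cover, and Section \ref{SecConclusion} closes the paper. The theorems are proved in the Appendix.

\subsubsection*{Notations} Vectors are rows, except for the column of ones $\one$. Inequalities and absolute values of vectors and matrices are entrywise. We write $\KL(\bp\parallel\bq):=\sum_i p_i\log(p_i/q_i)$, where a summand is $0$ if $p_i=0$, and is $+\infty$ if $p_i>0=q_i$.

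\section{Main Idea}\label{SecIdea}
For a step-size $\lambda>0$, let $t_k:=k\lambda$ and
\begin{align}
Y_{k-1}&:=\big(Z(t_k)-Z(t_{k-1})\big)/\lambda,\nonumber\\
c_k(i)&:=\tfrac{\lambda}{2}\,w(t_{k-1})\,(Y_{k-1}-h_i)^2.\label{cost}
\end{align}
The recursion of \cite{hg} starts from $\bp_0^+=\bpi_0$ and reads\footnote{The sum in \eqref{posterior} is $\lambda\Phi^+(\bp)$ in the notation of \cite{hg}. The factor $\lambda$ is missing from the theorem statements there, but it is present in the general scheme and in the proofs \cite[eqns.\ (9b), (25)]{hg}, which we follow.}
\begin{subequations}\label{recursion}
\begin{align}
\bp_k^-&=\bp_{k-1}^+\bP_\lambda,\label{prior}\\
\bp_k^+&=\underset{\bp\in\Delta^{m-1}}{\arg\min}\;\KL(\bp\parallel\bp_k^-)+\sum_i p_i\,c_k(i).\label{posterior}
\end{align}
\end{subequations}
Here $\bP_\lambda$ is any stochastic matrix such that, as $\lambda\downarrow0$,
\begin{equation}\label{consistent}
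\bP_\lambda=\bI+\lambda\bQ+o(\lambda).
\end{equation}

The minimizer is given by the classical Gibbs formula. Let $\bq$ be the probability vector with entries proportional to $\bp_k^-(i)e^{-c_k(i)}$. The objective in \eqref{posterior} equals $\KL(\bp\parallel\bq)$ plus a constant, so its unique minimizer is $\bq$. Hence, for any scalars $b_k$, the nonnegative matrices
\begin{equation}\label{M}
\bM_k:=e^{b_k}\,\bP_\lambda\,\diag\big(e^{-c_k(1)},\ldots,e^{-c_k(m)}\big)
\end{equation}
satisfy
\begin{equation}\label{product}
\bp_k^+=\frac{\bpi_0\bM_1\cdots\bM_k}{\bpi_0\bM_1\cdots\bM_k\one}.
\end{equation}

Multiplying bounds on the norms of the $\bM_k$ would lose too much, since there are about $1/\lambda$ factors and each fluctuates by about $\sqrt{\lambda}$. We use only their signs. If two positive vectors agree entrywise to within a given factor, then their images under $\bM_k$ agree to within the same factor. It therefore suffices to show that a single step has relative error $o(\lambda)$.

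Relative errors require positive entries, which $\bpi_0$ need not have. For this reason we regard $\hh$ as a given process, always computed from $\bpi^+$, and view $\bpi^+$ as one solution of the \emph{linear} equation
\begin{equation}\label{linear}
\dd\bx=\bx\bQ\,\dd t+w\,\bx(\bH-\hh\bI)(\dd Z-\hh\,\dd t).
\end{equation}
Then $\bpi^+$ is a difference of two positive solutions.

\section{Convergence of the Posterior}\label{SecPosterior}
From now on, the scalars in \eqref{M} are
\begin{equation}\label{b}
b_k:=\tfrac{\lambda}{2}w(t_{k-1})Y_{k-1}^2-\int_{t_{k-1}}^{t_k}\!w\,\big(\hh\,\dd Z-\tfrac12\hh^2\,\dd s\big).
\end{equation}
They cancel in \eqref{product}, and they are the same for every solution $\bx$ of \eqref{linear}.

Besides It\^{o}'s formula and integration by parts, we use one standard fact \cite[Ch.~V, Theorem 7]{protter}. If $Z$ is a continuous semimartingale and $\bm{A},\bm{B}$ are bounded continuous adapted matrix processes, then $\dd\bx=\bx\bm{A}\,\dd t+\bx\bm{B}\,\dd Z$ has a continuous adapted solution on $[0,\infty)$ for every initial vector. This applies to \eqref{linear}, since $w$ and $\hh$ are bounded and continuous.

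\subsection{The Case of Positive Initial Data}
\begin{theorem}\label{ThmPositive}
Let $\bx$ solve \eqref{linear} with $\bx(0)>\bm{0}$. Almost surely, $\bx(t)>\bm{0}$ for all $t$, and for every $T>0$ there are numbers $\varepsilon=\varepsilon(\lambda)\geq0$, depending on the path and tending to $0$ as $\lambda\downarrow0$, such that
\begin{equation}\label{sandwich}
e^{-\varepsilon t_k}\bx(t_k)\leq\bx(0)\bM_1\cdots\bM_k\leq e^{\varepsilon t_k}\bx(t_k)
\end{equation}
for all small $\lambda$ and all $t_k\leq T$.
\end{theorem}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\subsection{The General Case}
The next statement is \cite[Theorem 2]{hg}, with the mode of convergence made explicit. For $\bQ=\bm{0}$ it gives \cite[Theorem 1]{hg}. The chain need not be irreducible or reversible, and $h$ need not be injective.

\begin{theorem}\label{ThmGeneral}
Let $\bpi_0\in\Delta^{m-1}$, let $\bpi^+$ be the flow of \eqref{wonham} from $\bpi_0$, and let $\bp_k^+(\lambda)$ be generated by \eqref{recursion}. Almost surely, for every $T>0$,
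\[
\lim_{\lambda\downarrow0}\;\max_{0\leq k\lambda\leq T}\big\|\bp_k^+(\lambda)-\bpi^+(k\lambda)\big\|_1=0.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix B.
\end{proof}

\begin{remark}
If $\bpi_0>\bm{0}$, one can simply take $\bx=\bpi^+$ and normalize \eqref{sandwich}. This gives $|\log(\bp_k^+(i)/\pi_i^+(t_k))|\leq2\varepsilon T$ for all $i$. The convergence then also holds in Kullback--Leibler divergence, with the arguments in either order.
\end{remark}

\section{Choices for the Prior}\label{SecPrior}
Three prior updates occur in \cite{hg}, and all satisfy \eqref{consistent}. The exact update $e^{\lambda\bQ}$ is stochastic. The Euler update $\bI+\lambda\bQ$ is stochastic once $\lambda\max_i|Q_{ii}|\leq1$. The third is
\[
(\bI-\lambda\bQ)^{-1}=\int_0^\infty e^{-s}e^{s\lambda\bQ}\,\dd s,
\]
which is an average of stochastic matrices. It is the update that \cite[Section IV]{hg} obtains from a quadratic proximal step for reversible chains. Theorem \ref{ThmGeneral} thus covers all three.

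\begin{remark}
The prior update is written with an unspecified remainder in \cite[eqn.\ (35)]{hg}. Theorem \ref{ThmGeneral} holds in that generality too. Suppose only that $\bp_k^-\in\Delta^{m-1}$ and
\[
\bp_k^-=\bp_{k-1}^+(\bI+\lambda\bQ)+\bm{r}_k,\quad \max_{t_k\leq T}\|\bm{r}_k\|_1=o(\lambda).
\]
Then \eqref{product} holds with $\bI+\lambda\bQ+\one\bm{r}_k$ in place of $\bP_\lambda$ in \eqref{M}. Both this matrix and its absolute value have the form \eqref{consistent}. The one-step bound \eqref{onestep} below uses no other property of $\bP_\lambda$, so it holds for both $\bM_k$ and $|\bM_k|$, with a common $\varepsilon$. The error $\bm{d}_k:=\bx(0)\bM_1\cdots\bM_k-\bx(t_k)$ therefore obeys
\[
|\bm{d}_k|\leq|\bm{d}_{k-1}|\,|\bM_k|+(e^{\varepsilon\lambda}-1)\,\bx(t_k).
\]
By induction, $|\bm{d}_k|\leq(e^{\varepsilon t_k}-1)\bx(t_k)$. This gives \eqref{additive}, and the rest of Appendix B is unchanged.
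\end{remark}

\section{Conclusions}\label{SecConclusion}
The proximal recursion converges to the Wonham filter for two reasons. The logarithm of the filter reproduces one step of the recursion up to an error $o(\lambda)$, and the unnormalized step preserves order. Since the step is also linear, the boundary of the simplex requires no further estimates. The same argument covers zero and nonzero prior dynamics, along almost every observation path.

\section*{Appendix}

\subsection{Proof of Theorem \ref{ThmPositive}}
Let $\tau$ be the first time at which an entry of $\bx$ vanishes. On $[0,\tau)$, put $g_i:=(\bx\bQ)_i/x_i$. Since $\dd\langle Z\rangle=\dd t/w$, It\^{o}'s formula gives, on this interval,
\begin{align}
\dd\log x_i={}&g_i\,\dd t+w(h_i-\hh)(\dd Z-\hh\,\dd t)\nonumber\\
&-\tfrac12w(h_i-\hh)^2\,\dd t\nonumber\\
={}&g_i\,\dd t+w\big(h_i\,\dd Z-\tfrac12h_i^2\,\dd t\big)\nonumber\\
&-w\big(\hh\,\dd Z-\tfrac12\hh^2\,\dd t\big).\label{log}
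\end{align}
We have $g_i\geq Q_{ii}$, and the other two terms in \eqref{log} integrate to processes that are continuous on $[0,\infty)$. So no $\log x_i$ can tend to $-\infty$ in finite time, and $\tau=\infty$ almost surely.

Outside one null set, $Z$ and $\bx$ are continuous, $\bx$ is positive, and both \eqref{log} and integration by parts for $\int w\,\dd Z$ hold on all time intervals. Fix such a path and a time $T$. Every $o(\lambda)$ below is uniform in $i$ and in $t_k\leq T$.

We integrate \eqref{log} over $[t_{k-1},t_k]$. On $[0,T]$, the entries of $\bx$ are bounded above and away from zero, and $g_i$ is uniformly continuous. The first term thus gives
\begin{align}
\int_{t_{k-1}}^{t_k}g_i\,\dd s&=\lambda g_i(t_{k-1})+o(\lambda)\nonumber\\
&=\log\frac{(\bx(t_{k-1})\bP_\lambda)_i}{x_i(t_{k-1})}+o(\lambda),\label{first}
\end{align}
because the fraction is $1+\lambda g_i(t_{k-1})+o(\lambda)$ by \eqref{consistent}.

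For the second term, integration by parts and the uniform continuity of $Z$ give
\begin{align*}
&\int_{t_{k-1}}^{t_k}w\,\dd Z-\lambda w(t_{k-1})Y_{k-1}\\
&\qquad=\int_{t_{k-1}}^{t_k}\dot w(s)\big(Z(t_k)-Z(s)\big)\,\dd s=o(\lambda).
\end{align*}
Its integral is therefore $\lambda w(t_{k-1})(h_iY_{k-1}-\tfrac12h_i^2)+o(\lambda)$. By \eqref{cost} and \eqref{b}, the second and third terms together contribute $b_k-c_k(i)+o(\lambda)$. Adding \eqref{first}, we obtain
\[
\log x_i(t_k)=\log\big(\bx(t_{k-1})\bM_k\big)_i+o(\lambda).
\]
In other words, for some $\varepsilon=\varepsilon(\lambda)\to0$,
\begin{equation}\label{onestep}
e^{-\varepsilon\lambda}\bx(t_k)\leq\bx(t_{k-1})\bM_k\leq e^{\varepsilon\lambda}\bx(t_k).
\end{equation}
Now \eqref{sandwich} is trivial for $k=0$. If it holds for $k-1$, multiply it on the right by $\bM_k\geq\bm{0}$ and apply \eqref{onestep} to obtain it for $k$.\hfill$\blacksquare$

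\subsection{Proof of Theorem \ref{ThmGeneral}}
Let $\by$ solve \eqref{linear} with $\by(0)=(1,\ldots,1)$. Both $\bx=\by$ and $\bx=\bpi^++\by$ are solutions of \eqref{linear} with positive initial data. Their paths are bounded on $[0,T]$, so Theorem \ref{ThmPositive} gives, for each of them,
\begin{equation}\label{additive}
\bx(0)\bM_1\cdots\bM_k=\bx(t_k)+o(1),
\end{equation}
almost surely and uniformly in $t_k\leq T$. Subtracting one relation from the other yields
\[
\bpi_0\bM_1\cdots\bM_k=\bpi^+(t_k)+o(1).
\]
Since $\bpi^+(t_k)\one=1$, the denominator in \eqref{product} is $1+o(1)$. Hence $\bp_k^+=\bpi^+(t_k)+o(1)$, uniformly in $t_k\leq T$.\hfill$\blacksquare$

\end{document}
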